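# On the Approximation of Deep Semialgebraic Networks by Two Hidden Layers at a Cost Independent of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We ask whether a deep sigmoid network can be uniformly approximated on the unit cube by a network with two hidden layers, whose size depends on the size of the given network but not on its weights. Let the sigmoid be semialgebraic and have distinct tails, a condition which holds for the softsign $t/(1+|t|)$ and for every real analytic semialgebraic sigmoid. If the sigmoid is piecewise rational, then in fixed input dimension every network with $N$ hidden units is a uniform limit of networks with two hidden layers and $2^{O(N)}$ units. The size is thus independent even of the error, and the exponential order is optimal. If the sigmoid is not piecewise rational, no fixed depth has such a property. In that case two hidden layers with $(\log 1/\epsilon)^C$ units still approximate within $\epsilon$ every network of a given size that is bounded by one, with $C$ independent of the weights. For two or more inputs, one hidden layer admits no weight-independent bound, whatever the sigmoid.*

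**Keywords**—Neural network, Sigmoid function, Hidden layer, Depth reduction, Semialgebraic function, Monodromy.

## 1. INTRODUCTION

Funahashi (1989) proved that networks with any fixed number $k\ge3$ of layers approximate every continuous mapping on a compact set. He gave a separate construction for four layers, that is, two hidden layers, and his Remark 2 asks whether more layers can lower the cost of reaching a given error. He also compared his theorem with the realization of logical circuits by McCulloch–Pitts units.

This comparison suggests a further question. A threshold network of any depth can be put into disjunctive normal form, which has two hidden layers and a size bounded in terms of the original size alone. Is there such a normal form for a continuous sigmoid? Funahashi's theorem can be applied to the mapping of a deep network, but the number of units then depends on the modulus of continuity of that mapping. Even a network with three units can be arbitrarily steep.

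Several results lie near this question. Eldan and Shamir (2016), Telgarsky (2016) and Safran (2026) showed that removing layers can have an exponential cost. Such bounds do not say whether the cost can be bounded at all. Upper bounds for approximation by shallow networks or by rational functions depend on the weights or on smoothness norms (Telgarsky, 2017; De Ryck, Lanthaler, & Mishra, 2021; Venturi, Jelassi, Ozuch, & Bruna, 2022). Maiorov and Pinkus (1999) obtained four-layer networks of fixed size, but for a specially constructed sigmoid.

The closest work is that of Brunck, Hertrich, Ruess, Stade, and Yehudayoff (2026) and, concurrently, Zimmermann (2026). They proved that every ReLU network equals a ReLU network with two hidden layers. This settles the question for piecewise linear sigmoids. ReLU networks can moreover be approximated with many other output functions at the same depth (Zhang, Lu, & Zhao, 2024). In these results the mapping to be realized is piecewise linear. A deep network with a curved sigmoid has curved regions, and the degrees of the regions and of the pieces grow exponentially with the depth.

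We treat semialgebraic sigmoids. Under a condition on the tails, we show that deep networks are limits of four-layer networks of bounded size exactly when the sigmoid is piecewise rational. In the other cases satisfying this condition, the cost is polylogarithmic in the reciprocal of the error. The construction uses the difference between the two tails of the sigmoid to obtain, from a fixed number of units, the product of a rational function and a sign. The obstruction is the exponent of a monodromy group. To our knowledge these results are new.

## 2. NETWORKS AND THEIR COST

A *sigmoid* is a nonconstant, bounded, nondecreasing continuous function $\phi:\mathbf R\to\mathbf R$. A *$k$-layer network* has $k-2$ hidden layers. Each hidden unit applies $\phi$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. The *size* is the number of hidden units. The weights are arbitrary real numbers.

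Let $I^n=[0,1]^n$, and let $\|\cdot\|$ be the maximum norm on $I^n$. We write $\mathcal N_k(M)$ for the **closure** in this norm of the set of functions realized by $k$-layer networks of size at most $M$. We write $\operatorname{cost}_k(f,\epsilon)$ for the least size of a $k$-layer network $u$ with $\|f-u\|\le\epsilon$. Both refer to the sigmoid $\phi$.

The network to be approximated may have another output function $\varrho$. A *$\varrho$-network* is a feed-forward network of any depth whose hidden units use $\varrho$ and whose output unit is affine. Its connections may skip layers.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. A function on $\mathbf R$ is *piecewise rational* if it is rational on each of finitely many intervals covering $\mathbf R$.

**Definition.** A semialgebraic sigmoid $\phi$ has *distinct tails* if, for some integer $b\ge1$ and some sign $\sigma=\pm1$, there are convergent expansions

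$$\phi(\sigma t^b)=\sum_{i\ge0}a_i^{\pm}t^{-i}\qquad(t\to\pm\infty)\tag{1}$$

with $a_j^+\ne a_j^-$ for some $j\ge1$.

*Example 1.* The softsign $t/(1+|t|)$ has distinct tails, with $b=1$ and $a_2^\pm=\pm1$. So has every piecewise rational sigmoid whose two outermost pieces do not differ by a constant, such as $t_+^2/(1+t_+^2)$.

*Example 2.* Every real analytic semialgebraic sigmoid has distinct tails (Lemma 1). An instance is $t/\sqrt{1+t^2}$, which is not piecewise rational.

## 3. REDUCTION OF DEEP NETWORKS TO FOUR LAYERS

**Theorem 1.** *Let $\phi$ be a semialgebraic sigmoid with distinct tails, and let $\varrho$ be continuous and piecewise rational. There is a constant $C=C(\phi,\varrho,n)$ such that every function on $I^n$ realized by a $\varrho$-network of size $N\ge1$ belongs to $\mathcal N_4(2^{CN})$.*

In particular, a single softsign architecture with two hidden layers approximates, to every accuracy, all softsign networks of size $N$ on $I^n$.

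**Theorem 2.** *Let $\varrho$ be continuous and semialgebraic. Let $f$ be realized by a $\varrho$-network of size $N$, with $\|f\|\le1$, and let $0<\epsilon\le1/10$.*

*(a) If $\phi$ is a semialgebraic sigmoid with distinct tails, then $\operatorname{cost}_4(f,\epsilon)\le(\log1/\epsilon)^C$.*

*(b) If $\phi$ is any sigmoid which is $C^\infty$ and not a polynomial on some open interval, then $\operatorname{cost}_4(f,\epsilon)\le C/\epsilon$.*

*In both cases $C$ depends only on $\phi,\varrho,n$ and $N$.*

Part (b) allows $\phi$ to be the logistic function or the Gaussian distribution function.

**Theorem 3.** *Let $\phi$ be a semialgebraic sigmoid which is not piecewise rational. For every $k\ge3$ there is a $\phi$-network, with one unit in each hidden layer, whose function lies in $\mathcal N_k(M)$ for no $M$.*

Theorems 1 and 3 give the following characterization.

**Corollary.** *For a semialgebraic sigmoid $\phi$ with distinct tails, the following are equivalent.*

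*(i) $\phi$ is piecewise rational.*

*(ii) Every $\phi$-network is a uniform limit on $I^n$ of four-layer networks of bounded size.*

*(iii) For some $k$, every $\phi$-network is a uniform limit on $I^n$ of $k$-layer networks of bounded size.*

The last theorem shows that the number of layers and the exponential order in Theorem 1 cannot be reduced.

**Theorem 4.** *(a) Let $\phi$ be any sigmoid and let $n\ge2$. For every $M$ there is a four-layer network $f$ of size three, with $\|f\|\le1$, such that $\operatorname{cost}_3(f,1/5)>M$.*

*(b) Let $\phi$ be a piecewise rational sigmoid with distinct tails. There is $c>0$ such that, for all large $N$, some $\phi$-network $f$ of size at most $N$ has $\|f\|\le1$ and $\operatorname{cost}_4(f,1/2)\ge2^{cN}$.*

**Remark 1.** Some condition like that on the tails is needed in Theorem 1. Let $\phi$ be piecewise polynomial with largest degree $d\ge2$. On a line, a $k$-layer network of size $M$ has a bounded number of polynomial pieces, of degree at most $d^{k-2}$. A uniform limit of such networks is therefore a polynomial of at most that degree on some interval. But a chain of $k-1$ units can realize a polynomial of degree $d^{k-1}$ on all of $[0,1]$.

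**Remark 2.** The weights of our four-layer networks are unbounded as the error tends to zero. Theorem 1 makes use of the fact that sets of networks of fixed size are generally not closed (Petersen, Raslan, & Voigtlaender, 2021).

## 4. PRELIMINARY 1 (REAL ALGEBRAIC GEOMETRY AND VALUATIONS)

We use the following known facts. For (A)–(C), see Bochnak, Coste, and Roy (1998) and Basu, Pollack, and Roy (2006).

**(A)** Sets defined from semialgebraic sets by Boolean operations and quantifiers are semialgebraic. A first-order statement over a real closed field has the same truth value in every real closed extension. Semialgebraic maps do not raise dimension.

**(B)** A continuous semialgebraic function on $\mathbf R$ is analytic and algebraic outside a finite set. It is Hölder continuous on compact intervals and has convergent Puiseux expansions at $\pm\infty$.

**(C)** The germs at $0+$ of semialgebraic functions of one variable form a real closed field. So do the formal Puiseux series over any real closed field.

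**(D)** (Warren, 1968.) If $P_1,\dots,P_q$ are polynomials of degree at most $D\ge1$ in $n$ variables, then $(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_q)$ takes at most $(12qD)^n$ values in $\{\pm1\}^q$.

**(E)** (Engler & Prestel, 2005.) A valuation extends to every extension field. For a finite Galois extension of valued fields with residue characteristic zero, the residue extension is Galois. Its group is a quotient of a subgroup of the original group.

## 5. PRELIMINARY 2 (SEVERAL LEMMAS)

**Lemma 1.** *A real analytic semialgebraic sigmoid has distinct tails.*

*Proof.* Let $v$ be the least integer such that both tails are power series in $|t|^{-1/v}$.

Suppose $v$ is even. By minimality, one tail contains a nonzero term $c|t|^{-j/v}$ with $j$ odd. Take $b=v$, and choose $\sigma$ so that $\sigma t^v$ runs through this tail. Then $a_j^\pm=\pm c$.

Suppose $v$ is odd, and take $b=v$ and $\sigma=1$. If $a_j^+=a_j^-$ for all $j\ge1$, the two series in (1) are $S$ and $S+c$, where $c=\phi(\infty)-\phi(-\infty)\ne0$. By analyticity, a single irreducible polynomial $\Phi(t,y)$ vanishes on the graph of $\phi(t^v)$. Then $\Phi(t,y)$ and $\Phi(t,y+c)$ are irreducible over $\mathbf R(t)$, have the common root $S$, and have the same leading coefficient. They are therefore equal, which is impossible for a polynomial of positive degree in $y$. q.e.d.

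The next lemma is the usual finite difference argument (see Pinkus, 1999, Section 3). It applies to sigmoids with distinct tails, since one tail is analytic, bounded and nonconstant.

**Lemma 2.** *Let the sigmoid $\phi$ be $C^\infty$ and not a polynomial on some open interval. If $P_1,\dots,P_M$ are polynomials of degree at most $D$, then every combination $\sum c_i\phi(P_i)$ belongs to $\mathcal N_4\big(M+(D+1)^{n+1}\big)$.*

*Proof.* There is a point $t_0$ of the interval at which no derivative of $\phi$ vanishes (Pinkus, 1999). Take as first hidden layer the units

$$\phi(t_0+i\delta\,a\cdot x),\qquad 0\le i\le D,\quad a\in\{0,\dots,D\}^n .$$

As $\delta\to0$, divided differences in $i$ converge uniformly on $I^n$ to nonzero multiples of $(a\cdot x)^l$, for $l\le D$. These powers span the polynomials of degree at most $D$, because no nonzero polynomial of degree at most $D$ vanishes on the grid $\{0,\dots,D\}^n$. One first layer thus approximates all the $P_i$ together, and $\phi$ is uniformly continuous. q.e.d.

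The following lemma is the basis of the construction.

**Lemma 3.** *Let $\phi$ be a semialgebraic sigmoid with distinct tails. There are integers $r,C\ge1$, depending only on $\phi$, with the following property. If $g,P,B$ are polynomials of degree at most $D$ and $B>0$ on $I^n$, then*

$$\frac{g}{B}\,P^r\operatorname{sgn}P\tag{2}$$

*is a uniform limit on $I^n$ of combinations of $C$ functions $\phi(Q)$, with $Q$ a polynomial of degree at most $CD$.*

*Proof.* Put $\tilde\phi(t)=\phi(\sigma t^b)$, and take $j$ as in the Definition. In the expansions of $\tilde\phi(t)-(-1)^j\tilde\phi(-t)$ at $\pm\infty$, the coefficient of $t^{-j}$ is $\pm(a_j^+-a_j^-)$. The operator $u(t)\mapsto u(2t)-2^{-i}u(t)$ removes the term in $t^{-i}$ and multiplies each other term by a nonzero number. Apply these operators for $i=0,\dots,j-1$ and normalize. We obtain a combination $\chi$ of the functions $\tilde\phi(\pm2^it)$, $0\le i\le j$, such that for some $T$

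$$\chi(t)=t^{-j}\operatorname{sgn}t+O(|t|^{-j-1}),\qquad \chi'(t)=O(|t|^{-j-1})\qquad(|t|\ge T).\tag{3}$$

Let $\kappa\in(0,1]$ be a Hölder exponent of $\chi$ on $[-3T,3T]$. Fix an integer $m>j/\kappa$, and put $r=m-j\ge1$.

Set $h=BP$ and $G=gB^{j-1}P^m$. For $\delta>0$ with $\delta\|G\|\le1/2$, define

$$F_\lambda=\lambda^j\big[\chi(\lambda h(1+\delta G))-\chi(\lambda h)\big].$$

This is a combination of $4(j+1)$ functions $\phi(Q)$ with $\deg Q\le b(j+m+2)D$. Define also

$$F=h^{-j}\big((1+\delta G)^{-j}-1\big)\operatorname{sgn}P,$$

with $F=0$ where $P=0$. We claim that $F_\lambda\to F$ uniformly as $\lambda\to\infty$. In the estimates below, $C'$ is independent of $\lambda$ and $x$.

By (3), the convergence is uniform on each set $\{|P|\ge\rho\}$ with $\rho>0$. Near the zeros of $P$ we have $|F|\le C'|P|^r$, and there are two cases.

- If $|\lambda h|\ge2T$, the mean value theorem and (3) give $|F_\lambda|\le C'|h|^{-j}|G|\le C'|P|^r$.
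- If $|\lambda h|<2T$, then $|P|\le C'/\lambda$. The two arguments of $\chi$ lie in $[-3T,3T]$ and differ by at most $C'\lambda^{-m}$. Hence $|F_\lambda|\le C'\lambda^{j-m\kappa}$, which tends to zero.

This proves the claim. Finally, as $\delta\to0$, the function $-F/(j\delta)$ converges uniformly to $h^{-j}G\operatorname{sgn}P$, which is (2). q.e.d.

We call (2) an *elementary term of degree $D$*. Taking $P=1$ shows that $g/B$ is elementary. Since $\operatorname{sgn}P_1\operatorname{sgn}P_2=\operatorname{sgn}(P_1P_2)$, **a product of elementary terms is elementary**, and the degrees add. By Lemmas 2 and 3, a sum of $M$ elementary terms of degree $D$ lies in

$$\mathcal N_4\big(CM+(CD+1)^{n+1}\big).\tag{4}$$

The next lemma plays the part of the shifted families of cubes in the proof of Kolmogorov (1957).

**Lemma 4.** *Let $W_1,\dots,W_m$ be nonzero polynomials in $n$ variables, and let $0<\tau<1$. There are $\mu>0$ and affine maps $T_l:I^n\to I^n$, moving each coordinate by at most $\tau$, such that at every $x\in I^n$ the inequality $|W_l(T_lx)|\ge\mu$ fails for at most $n$ indices $l$.*

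*Proof.* Put $T_lx=(1-\tau)x+v_l$ with $v_l\in(0,\tau)^n$. Suppose that $W_l(T_lx)=0$ for $n+1$ given indices. The corresponding vectors $v_l$ then have the form $z_l-(1-\tau)x$ with $W_l(z_l)=0$. Such tuples form a semialgebraic set of dimension at most

$$(n+1)(n-1)+n<n(n+1).$$

We can therefore choose the $v_l$ so that no $n+1$ of the functions $W_l\circ T_l$ have a common zero. If $m>n$, the $(n+1)$st smallest of the numbers $|W_l(T_lx)|$ is continuous and positive on $I^n$, and we let $\mu$ be its minimum. If $m\le n$, there is nothing to prove. q.e.d.

The last lemma is a form of the known fact that roots can be approximated in $O(\log\log1/\epsilon)$ arithmetic operations (Renegar, 1987). We prove the form that we need.

**Lemma 5.** *For every $d$ there is $C$ with the following property. For $0<\epsilon\le1/10$ there is a list of at most $(\log1/\epsilon)^C$ pairs $(A,B)$ of polynomials in $d+1$ variables, of degree at most $(\log1/\epsilon)^C$. Whenever $p$ is a nonzero real polynomial of degree at most $d$ with a root $z\in[-1,1]$, some pair, evaluated at the coefficients of $p$, satisfies $B\ne0$ and $|A/B-z|<\epsilon$.*

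*Proof.* It suffices to obtain an error at most $K_d\epsilon$, with $K_d\ge1$ depending only on $d$. We use induction on $d$. For $d=0$ the empty list will do.

Let $Z$ consist of $\pm1$ and of the roots in $[-1,1]$ of those among $p',p''$ which are not identically zero. Let $\zeta\in Z$ be nearest to $z$, and put $\rho=|z-\zeta|\le1$. Among $\pm1$ and the lists for $p'$ and $p''$, there is a value $\tilde\zeta$ within $K_{d-1}\epsilon$ of $\zeta$.

Suppose $\rho>0$. On $(z-\rho,z+\rho)$ the polynomial $p'$ is monotone and has no zero. Hence $|p'|\le|p'(z)|$ on one half of this interval. By the equivalence of norms on polynomials of degree less than $d$, there is $C_d\ge1$ with $|p''|\le C_d|p'(z)|/\rho$ on the whole interval. Put $c=1/(4C_d)$. For $|t-z|\le c\rho$ we then have $|p'(t)|\ge\frac34|p'(z)|$, and the Newton step $t^*=t-p(t)/p'(t)$ satisfies

$$\frac{|t^*-z|}{c\rho}\le\frac12\Big(\frac{|t-z|}{c\rho}\Big)^2 .$$

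So $J=\lceil\log_2(1+\log_2 1/\epsilon)\rceil$ steps bring any such $t$ within $\epsilon$ of $z$.

If $c\rho\le2K_{d-1}\epsilon$, which includes the case $\rho=0$, then $\tilde\zeta$ is already within $K_{d-1}(1+2/c)\epsilon$ of $z$. Otherwise $\rho>\epsilon$, and some integer $0\le i\le O(\log1/\epsilon)$ satisfies $|(1-c/2)^i-\rho|\le c\rho/2$. One of the points $\tilde\zeta\pm(1-c/2)^i$ is then within $c\rho$ of $z$.

The new list consists of all possible $\tilde\zeta$ and the $J$th Newton iterates of all these starting points. Its length has grown by a factor $O(\log1/\epsilon)$. A Newton step changes a pair of degree $E\ge1$ into one of degree at most $(d+1)E$, and the new denominator is nonzero when the step is defined. The degrees have therefore grown by a factor at most $(d+1)^J=(\log1/\epsilon)^{O(1)}$. q.e.d.

## 6. REALIZATION OF PIECEWISE RATIONAL FUNCTIONS

For nonzero polynomials $P_1,\dots,P_q$, a *cell* is a nonempty set

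$$\Omega_s=\{x\in I^n:\operatorname{sgn}P_i(x)=s_i\ \text{for all } i\},\qquad s\in\{\pm1\}^q .$$

**Proposition.** *Let $\phi$ be a semialgebraic sigmoid with distinct tails. Let $f$ be continuous on $I^n$, let $\eta\ge0$, and let $P_1,\dots,P_q$ be nonzero polynomials of degree at most $D$, where $q,D\ge2$. Suppose that for each cell there are polynomials $A_s,B_s$ of degree at most $D$ such that*

$$B_s\ne0\quad\text{and}\quad|f-A_s/B_s|\le\eta\quad\text{on }\Omega_s .$$

*Then the distance from $f$ to $\mathcal N_4((qD)^C)$ is at most $\eta$, where $C=C(\phi,n)$.*

The denominators may vanish on the boundaries of the cells, and no bound on the coefficients is assumed.

*Proof. Step 1.* We first describe the cells by logarithmically many polynomials, using random parities as in universal hashing (Carter & Wegman, 1979).

Let $K\le(12qD)^n$ be the number of cells, and let $L$ be the least integer with $2^L>K^2$. For subsets $S_1,\dots,S_L$ of $\{1,\dots,q\}$, put $e_i(s)=\prod_{l\in S_i}s_l$. If the subsets are independent and uniformly random, two different sign vectors have the same values $e_1,\dots,e_L$ with probability $2^{-L}$. We can thus choose the subsets so that these values distinguish all the cells. Put

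$$W=P_1\cdots P_q,\qquad H_i=W^2\prod_{l\in S_i}P_l .$$

Each $H_i$ has degree at most $3qD$ and the same zeros as $W$. Moreover,

$$\Omega_s=\{x\in I^n:e_i(s)H_i(x)>0\text{ for } i=1,\dots,L\}.\tag{5}$$

*Step 2.* Fix $\eta'>0$. Apply Lemma 4 to $n+1$ copies of $W$. This gives $\mu$ and maps $T_0,\dots,T_n$, and we take $\tau$ so small that $\|f\circ T_l-f\|\le\eta'$ for all $l$. Let

$$\theta(t)=\frac1{r!}\sum_{i=0}^r(-1)^i\binom ri(t-i)_+^r .$$

This is the distribution function of a sum of $r$ independent uniform variables on $[0,1]$. So $0\le\theta\le1$, with $\theta=0$ for $t\le0$ and $\theta=1$ for $t\ge r$. Since $t_+^r=(t^r+t^r\operatorname{sgn}t)/2$, the function $\theta(P)$ is a sum of $r+2$ elementary terms for every polynomial $P$. Define

$$\pi_s=\prod_{i=1}^L\theta\big(\lambda e_i(s)H_i-1\big),\qquad\omega=\sum_s\pi_s ,$$

where $s$ runs over the cells. By (5), the support of $\pi_s$ in $I^n$ is a compact subset of $\Omega_s$. Hence $0\le\omega\le1$. Where $|W|\ge\mu$, all the $|H_i|$ are bounded away from zero, so we can fix $\lambda$ such that $\omega=1$ there.

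On the support of $\pi_s$, the polynomial $B_s$ is bounded away from zero. For small $\zeta>0$, the function

$$u=\sum_s\pi_s\,\frac{A_sB_s}{B_s^2+\zeta}$$

therefore satisfies $|u-\omega f|\le(\eta+\eta')\omega$ on $I^n$.

*Step 3.* Put $u_l=u\circ T_l$ and $\omega_l=\omega\circ T_l$, and define

$$U=\sum_{l=0}^nu_l\prod_{i<l}(1-\omega_i).$$

At each point some $\omega_l$ equals one, by Lemma 4. Hence

$$\sum_{l=0}^n\omega_l\prod_{i<l}(1-\omega_i)=1-\prod_{l=0}^n(1-\omega_l)=1 .$$

Since $|u_l-\omega_lf|\le(\eta+2\eta')\omega_l$, it follows that $\|U-f\|\le\eta+2\eta'$.

On expanding the products, $U$ becomes a sum of at most $(n+1)\big(1+K(r+2)^L\big)^{n+1}$ elementary terms of degree $O(LqD)$. Both quantities are bounded by a power of $qD$ which depends only on $r$ and $n$. In particular they do not depend on $\eta'$. Apply (4) and let $\eta'\to0$. q.e.d.

## 7. PROOF OF THEOREMS 1 AND 2

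### Proof of Theorem 1

Let $\varrho$ have $p$ pieces, each a quotient of coprime polynomials of degree at most $d\ge1$. By continuity, a piece has no pole on its closed interval. Order the units so that each depends only on the inputs and on earlier units.

Assign a piece to each of the first $i$ units. Call the assignment *valid* at $x$ if the argument of each of these units lies in the closed interval of its piece. We claim that the inputs and the outputs of these units can be written as quotients with a common denominator $B$. The polynomials have degree at most $(d+1)^i$, and wherever the assignment is valid the formulas are correct and $B\ne0$.

This is clear for $i=0$, with $B=1$. The argument of the next unit has the form $A/B$. If its piece is $a/b$, its output is $B^da(A/B)$ divided by $B^db(A/B)$. The new common denominator is $B^{d+1}b(A/B)$, which proves the claim.

For every $i<N$ and every assignment, collect the polynomials $B$ and $A-tB$, where $t$ runs over the breakpoints of $\varrho$. Discard those which are identically zero. The number and the degrees of the remaining polynomials are $2^{O(N)}$.

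Consider one of their cells. If an assignment for the first $i$ units is valid throughout the cell, then $A/B-t$ has constant sign on it for each breakpoint $t$. So the assignment extends to the next unit. By induction, $f$ is given on the cell by one quotient of degree $2^{O(N)}$ with nonvanishing denominator. The Proposition with $\eta=0$ completes the proof. q.e.d.

### Proof of Theorem 2

Every $\varrho$-network of size $N$ is an instance of the architecture in which each unit is connected to all inputs and all earlier units. Its output is a semialgebraic function of the input and the weights together. By (A), there are $p$ and $d$, depending only on $\varrho,n,N$, with the following property:

> (∗) There are at most $p$ nonzero polynomials $Q_i(x,t)$ of degree at most $d$ whose signs determine whether $t<f(x)$.

Their product $Q$ satisfies $Q(x,f(x))=0$ for every $x\in I^n$. Otherwise all the signs would be constant for $t$ near $f(x)$.

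*Part (a).* Apply Lemma 5, with degree $pd$ and error $\epsilon/2$, to $Q(x,\cdot)$. The list becomes a list of pairs $(A,B)$ of polynomials in $x$. Collect a nonzero coefficient of $Q$ as a polynomial in $t$, all the denominators $B$, and all the polynomials

$$B^d\,Q_i(x,A/B\pm\epsilon/2).$$

Discard those which are identically zero. The number and the degrees of these polynomials are $(\log1/\epsilon)^{O(1)}$.

Take a point $x_0$ of a cell. The polynomial $Q(x_0,\cdot)$ is nonzero and has the root $f(x_0)\in[-1,1]$. So some pair satisfies $B\ne0$ and $|A/B-f|<\epsilon/2$ at $x_0$. The signs of $B$ and of $Q_i(x,A/B\pm\epsilon/2)$ are constant on the cell. By (∗),

$$A/B-\epsilon/2<f\le A/B+\epsilon/2$$

throughout the cell. The Proposition with $\eta=\epsilon/2$ proves (a).

*Part (b).* We may normalize $\phi$ so that $\phi(\pm\infty)=\pm1$. Put $t_l=-1+2l/m$ for $l=1,\dots,m$. Let $W_l$ be the product of those polynomials $Q_i(\cdot,t_l)$ which are not identically zero. Where $W_l\ne0$, the indicator of $\{f>t_l\}$ is a function of the signs of these factors. Its Fourier expansion in the signs has the form

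$$\sum_Sc_{l,S}\operatorname{sgn}P_{l,S},$$

with at most $2^p$ terms. Here $|c_{l,S}|\le1$, and $P_{l,S}$ is a product of some of the factors.

Choose maps $T_l$ by Lemma 4, with $\|f\circ T_l-f\|\le1/m$. Then

$$-1+\frac2m\,\#\{l:f(T_lx)>t_l\}$$

is within $6/m$ of $f(x)$. We replace this function by

$$-1+\frac2m\sum_l\sum_Sc_{l,S}\,\phi\big(\lambda P_{l,S}(T_lx)\big).$$

For large $\lambda$, the inner sum is within $1/m$ of the corresponding indicator whenever $|W_l(T_lx)|\ge\mu$. At each $x$ this leaves at most $n$ indices, and for these the difference is at most $2^p+1$. The total error is thus $O(n2^p/m)$. There are at most $2^pm$ terms, and the polynomials have degree at most $pd$. Taking $m$ proportional to $1/\epsilon$ and applying Lemma 2 proves (b). q.e.d.

## 8. PROOF OF THEOREM 3

We may take $n=1$, by restriction to an edge of the cube. Choose a nonzero polynomial $\Phi(t,y)$ vanishing on the graph of $\phi$. By continuity we may remove all its factors that depend only on $t$. Its coefficients as a polynomial in $y$ are then coprime. So $\Phi(h,\cdot)$ is a nonzero polynomial for every $h$ in every extension field of $\mathbf R$. Let $d$ be the degree of $\Phi$ in $y$.

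*Step 1. If $f$ is analytic and semialgebraic on $[0,1]$ and lies in $\mathcal N_k(M)$, then the monodromy group of the algebraic function $f$ has exponent dividing $(d!)^{k-2}$.*

Let $u(x,w)$ be the output of the $k$-layer architecture with $M$ units in each hidden layer and weights $w$. Let $\mathcal R$ be the field of semialgebraic germs at $0+$, and let $\xi\in\mathcal R$ be the germ of the identity. Let $\mathbf K\subset\mathbf K'$ be the fields of Puiseux series in a positive infinitesimal $s$, over $\mathbf R$ and over $\mathcal R$ respectively.

By (A) and (C), there is a weight vector $w$ over $\mathbf K$ such that $|u(x,w)-f(x)|<s$ for all $0\le x\le1$ in $\mathbf K$. The same then holds for all such $x$ in $\mathbf K'$. Take $x=\xi$, and use the order in $s$ as a valuation. The residue of $u(\xi,w)$ is the germ of $f$. The residue field of $E_0=\mathbf K(\xi)$ is $\mathbf R(\xi)$, because the leading coefficient in $s$ of a nonzero element of $\mathbf K[\xi]$ lies in $\mathbf R[\xi]$.

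We construct finite Galois extensions $E_l$ of $E_0$ containing the outputs of the first $l$ hidden layers. The arguments $h$ of the units of the next layer lie in $E_l$. Let $E_{l+1}$ be the splitting field over $E_l$ of all the polynomials $\Phi(h,\cdot)$ and their conjugates over $E_0$. The group $\operatorname{Gal}(E_{l+1}/E_l)$ embeds in a product of symmetric groups on $d$ letters, so its exponent divides $d!$. Hence the exponent of $\operatorname{Gal}(E_{k-2}/E_0)$ divides $(d!)^{k-2}$.

By (E), the germ of $f$ lies in a Galois extension of $\mathbf R(\xi)$ whose group has exponent dividing this number. Extending the constants to $\mathbf C$ proves the assertion. The bound does not involve $M$.

*Step 2. For every $j$ there is a chain of $j$ units whose function $f_j$ is analytic on $[0,1]$ and whose monodromy group contains a permutation with a cycle of length at least $2^j$.*

On some open interval $J$, the sigmoid $\phi$ agrees with an algebraic function $\psi$ which is not rational. Since $\mathbf C$ is simply connected, $\psi$ has a finite branch point $b$.

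Put $f_0(x)=x$. Given the nonconstant function $f_j$, let $X$ be the compact Riemann surface of the field $\mathbf C(x,f_j)$, viewed as a cover of the $x$-sphere. We shall put $f_{j+1}=\phi(h)$, where $h=af_j+c$ with $a\ne0$.

Fix a finite value $x_0$ over which $X$ is unramified and $f_j$ takes distinct finite values $z_1,\dots,z_m$. We impose two conditions on $(a,c)$.

1. The values of all branches of $\psi$ at all the points $az_i+c$ are finite and pairwise distinct.
2. Each zero of $h-b$ on $X$ is simple and lies over a finite value $x_1$ over which $X$ is unramified. At the other points over $x_1$, the value of $h$ is finite and is not a branch point of $\psi$.

Both conditions hold for all $(a,c)\in\mathbf C^2$ outside an algebraic curve.

For the first, note that when $i\ne i'$ the pair $(az_i+c,az_{i'}+c)$ ranges over $\mathbf C^2$. At a generic pair of points, the branches of the nonconstant function $\psi$ take distinct finite values.

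For the second, the zeros are the points where $f_j=(b-c)/a$. With finitely many exceptions for this value, the zeros are simple and lie in unramified fibres on which $f_j$ is finite and injective. In particular $h\ne b$ at the other points of such a fibre. If $b'\ne b$ is another finite branch point, the pair $((b-c)/a,(b'-c)/a)$ ranges over a dense subset of $\mathbf C^2$. On the other hand, the pairs of values of $f_j$ at two points of one fibre lie on an algebraic curve.

The real pairs with $af_j([0,1])+c\subset J$ form a nonempty open set. We can therefore choose such a pair satisfying both conditions.

Let $X'$ be the Riemann surface of $\mathbf C(x,f_j,f_{j+1})$. By condition 1, $f_{j+1}$ separates the points of $X'$ over $x_0$. Thus $X'$ is the Riemann surface of $\mathbf C(x,f_{j+1})$. It maps onto the Riemann surface of $\psi$ by $(h,f_{j+1})$, so $h-b$ has a multiple zero on $X'$. By condition 2, the cover $X'\to X$ is then ramified above a point lying over some $x_1$. It is unramified above all the other points over $x_1$.

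The monodromy group of $X'$ permutes the fibres of $X'\to X$, which we call blocks. It induces on them the transitive monodromy group of $X$. A small loop around $x_1$ gives a permutation $\tau$ which is nontrivial on one block and is the identity on all the others.

By induction, some monodromy permutation $\gamma$ has a cycle of $\ell\ge2^j$ blocks. After conjugating $\tau$, we may assume that its block belongs to this cycle. On that block, $(\gamma\tau)^\ell$ acts as $\gamma^\ell\tau$. So $\gamma^\ell$ and $(\gamma\tau)^\ell$ cannot both be trivial there. One of $\gamma$ and $\gamma\tau$ therefore has a cycle of length at least $2\ell$. This completes the induction.

*Step 3.* Choose $j$ with $2^j>(d!)^{k-2}$. By Steps 1 and 2, $f_j$ lies in no $\mathcal N_k(M)$. q.e.d.

## 9. PROOF OF THEOREM 4

*Part (a).* Related limitations of one hidden layer were found by Chui, Li, and Mhaskar (1994) for localization, and by van Nuland (2024) on the whole of $\mathbf R^n$. Here we need a bound on a compact set which holds for all weights.

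We may assume that $n=2$, that the domain is $[-\frac12,\frac12]^2$, and that $\phi(-\infty)=0$ and $\phi(\infty)=1$. Put

$$f_\lambda(x,y)=\phi\big(\lambda(\phi(\lambda x)+\phi(\lambda y)-\tfrac32)\big).$$

Off the axes, $f_\lambda$ tends to the indicator of the positive quadrant as $\lambda\to\infty$.

For a unit vector $v$, let $A_v$ be the operator of averaging over translations by $tv$, with $|t|\le1/(4M)$. Let $g_{\alpha,\beta}$ equal $\operatorname{sgn}(xy)/(4\alpha\beta)$ on $[-\alpha,\alpha]\times[-\beta,\beta]$, and zero elsewhere. Its $L^1$ norm is $1$, and its integral over the positive quadrant is $1/4$.

Fix $\eta>0$. We claim that there are $M+1$ such functions, with $\alpha,\beta\le1/4$, such that for each $v$ all but at most one of them satisfy $\|A_vg\|_{L^1}\le\eta$.

The function $g_{1,1}$ has integral zero along every line parallel to an axis. So there is $T$ such that its average over any segment of length at least $T$ parallel to an axis has $L^1$ norm at most $\eta/2$. Translation is continuous in $L^1$. Hence there is $\vartheta\in(0,1)$ such that the norm is at most $\eta$ for all segments with length in $[T,2T]$ and absolute slope outside $(\vartheta,1/\vartheta)$. A longer segment divides into equal parts with length in $[T,2T]$, so the same bound holds for it.

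Rescaling $g_{\alpha,\beta}$ to $g_{1,1}$ multiplies slopes by $\alpha/\beta$. If $\alpha$ and $\beta$ are small, it also makes all our segments longer than $T$. Choosing $\alpha/\beta=\vartheta^{2l}$ for $l=0,\dots,M$ makes the exceptional ranges of slopes disjoint, and proves the claim.

Now take $\lambda$ so large that $\int gf_\lambda\ge1/4-\eta$ for all these $g$. Let $u$ be a three-layer network of size $M$, whose $i$th unit is constant in the direction $v_i$. One of the functions $g$ has $\|A_{v_i}g\|_{L^1}\le\eta$ for every $i$. The function

$$g^*=\prod_{i=1}^M(1-A_{v_i})\,g$$

is supported in the square, and satisfies $\int g^*u=0$ and $\|g^*-g\|_{L^1}\le2^M\eta$. Therefore

$$\|f_\lambda-u\|\ge\frac{1/4-\eta-2^M\eta}{1+2^M\eta},$$

which exceeds $1/5$ when $\eta$ is small.

*Part (b).* This is the oscillation count of Telgarsky (2016). By second differences, $2t^2-1$ is a limit of three-layer networks of size two, uniformly on compact intervals. Composing $j$ of these, we obtain a network $f$ of size $2j$ within $1/8$ of $\frac34T_{2^j}(2x_1-1)$, where $T_m$ is the Chebyshev polynomial. Every function within $1/2$ of $f$ changes sign at least $2^j$ times along the first coordinate.

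Consider a four-layer network of size $M$ on this line. The first hidden layer divides the line into $O(M)$ intervals. On each of them, the arguments of the second layer are rational functions of degree $O(M)$. The second layer therefore produces $O(M^3)$ intervals in all, and on each of these the output is rational of degree $O(M^2)$. The output has $O(M^5)$ sign changes, so $M\ge c'2^{j/5}$. q.e.d.

## 10. SUMMARY

For a semialgebraic sigmoid with distinct tails, four layers form an approximate normal form for networks of every depth, at a cost that does not depend on the weights. The cost is independent of the error for all networks exactly when the sigmoid is piecewise rational. In that case its worst-case order in fixed dimension is $2^{\Theta(N)}$. In the other cases it is polylogarithmic in $1/\epsilon$ for networks of a given size bounded by one. With two or more inputs, three layers give no such normal form for any sigmoid.

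We have not determined the best exponents in Theorem 2, nor classified the semialgebraic sigmoids without distinct tails. Our reduction theorems do not apply when the deep network itself has transcendental units.
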